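\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newenvironment{pf}{\noindent{\bf Proof\/}: }{\hfill$\Box$\medskip}

\begin{document}
\title{An approximation scheme for lossless pattern-matching compression
under symmetric noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\small
A pattern-matching compressor describes the glyphs of a document in terms of
a codebook of patterns, which may in turn be described in terms of one
another. Finding the best such hierarchy is NP-hard even within some constant
factor. We show that a lossless compressor need not pay this factor. Suppose
distances are cross-entropies under independent symmetric pixel noise. For
every fixed $\epsilon>0$, we give a deterministic polynomial-time encoder and
decoder that use at most $1+\epsilon$ times as many bits as the best
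hierarchy, plus $O_\epsilon(1)$ bits per glyph. The comparison counts
patterns, residuals, and the zeroth-order entropy of the indices. An online
version meets the same bound against one-level codebooks, and meets it against
all hierarchies with $O_\epsilon(\log n)$ extra bits for each of the $n$
glyphs. The main tool is a form of the Borchers--Du theorem on Steiner trees
that holds at once for all prefixes of an arbitrary order of the terminals.
The exponent in the running time grows rapidly with $1/\epsilon$.
\end{abstract}

\section{INTRODUCTION}

A scanned page of text contains many nearly identical blobs of ink, called
{\em glyphs}. A lossless pattern-matching compressor sends a {\em codebook\/}
of patterns, and then describes each glyph by a pattern index and a residual.
Zhang, Danskin and Young~\cite{ZDY} asked for the codebook that minimizes the
bits spent on patterns (the {\em cost\/}) plus the bits spent on residuals
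(the {\em distortion\/}). They gave a greedy algorithm whose guarantee loses a
logarithmic factor on the cost. Their patterns come from the glyphs and are
charged separately, and they left open how to account for the indices.

The quantity of real interest is the length of the compressed file, so we
compare against a richer optimum. Patterns may be arbitrary bitmaps. A pattern
may be coded as a refinement of another, to any depth. Indices are charged
their empirical entropy. Unless P${}={}$NP, no polynomial-time algorithm finds
such a codebook within a factor arbitrarily close to~1.

This paper shows that one can nevertheless {\em compress\/} within a factor
arbitrarily close to~1, when distances are measured under independent
symmetric pixel noise. The coder builds no codebook. It handles each glyph in
three steps:
\begin{description}
\item[\bf Predict] the glyph by a weighted mixture of all trees of constant
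  size that connect it, through unobserved patterns, to earlier glyphs.
\item[\bf Transmit] the glyph with a prefix code for this mixture.
\item[\bf Reweight] the small trees by how well they predicted it, so that a
  successful tree can be used again without being paid for again.
\end{description}

For a codebook $T$, let $I(T)$ be the zeroth-order entropy of its index
sequence. Let $L(T)$ be the negative log-likelihood of the $n$ glyphs under
$T$, which is at most the cost plus the distortion. Fix $\epsilon>0$. If the
coder may reorder the glyphs, its output has length at most
$$(1+\epsilon)\,\min_T\,\bigl(L(T)+I(T)\bigr)+O_\epsilon(n)$$
on every document (Corollary~\ref{cor:main}). The decoder restores the
original order. If the coder must work {\em online}, writing the codeword for
each glyph before reading the next, it meets the same bound against one-level
codebooks. Against all codebooks it meets the bound
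$$(1+\epsilon)\,\min_T L(T)+O_\epsilon(n\log n)$$
(Corollary~\ref{cor:online}). Encoding and decoding are deterministic and take
polynomial time. With a larger additive term, the online bound extends to a
symmetric noise model with insertions and deletions
(Corollary~\ref{cor:indel}).

Zhang, Danskin and Young also proposed charging each index according to its
context. Under a standard conjecture on pseudorandom generators, no
polynomial-time compressor meets our first bound when indices are charged
their first-order entropy (Claim~\ref{cl:context}).

\section{PREVIOUS WORK}

The greedy algorithm of~\cite{ZDY}, like Hochbaum's~\cite{Hoch}, selects
patterns from a list of candidates. These algorithms accept very general
distances, so their logarithmic guarantees apply in settings that ours do not
cover.

Other systems code each item from one other item. Soft pattern
matching~\cite{How} does this online. Offline, the best references form a
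minimum spanning tree or arborescence, as used for glyphs~\cite{YC}, web
graphs~\cite{AM} and strings~\cite{BGPT}.

A single reference can lose a factor of $\Omega(\log n)$ online, as in the
online Steiner tree problem~\cite{IW}. For example, charge $mH(d/m)$ bits for
$d\le m/2$ mismatches among $m$ pixels, where $H$ is binary entropy. Let $n$
be a power of two, let $2n$ divide $m$, and let $z_i$ have its first $im/2n$
pixels black. The chain from the blank bitmap through $z_1,\dots,z_n$ costs
$O(m\log n)$. Now present the glyphs in the bisection order
$z_n,z_{n/2},z_{n/4},z_{3n/4},\dots$. Each of the $2^{j-1}$ glyphs of round
$j\ge1$ differs from every earlier glyph in at least $m/2^{j+1}$ pixels. The
round costs at least $m(j+1)/4$, and the total is $\Omega(m\log^2n)$.

\section{THE FRAGMENT MIXING ALGORITHM}

Logarithms are base two. A bitmap is a string of $m\ge2$ pixels over an
alphabet of constant size $q\ge2$. A document is a sequence of bitmaps
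$x_1,\dots,x_n$ with $n\ge2$. Both sides know $n$, $m$ and a blank bitmap
$x_0$. For $\theta\in[0,1]$, let $P_\theta(x,y)$ be the probability that $x$
becomes $y$ when each pixel, independently with probability $\theta$, is
redrawn uniformly. The matrix $P_\theta$ is symmetric and stochastic. The
distance from $x$ to $y$ is $-\log P_\theta(x,y)$. For binary pixels, the best
$\theta$ gives the charge $mH(d/m)$ above, and $\theta=1$ gives the area of
the bitmap.

A {\em network\/} is a tree with a noise matrix $P_e$ on each edge $e$. Some
of its nodes, the {\em terminals}, carry distinct labels from $\{0,\dots,n\}$,
and one of them is~0. An {\em assignment\/} $h$ gives a bitmap to each node,
with $h_t=x_t$ at each terminal $t$. For $e=uv$ write $P_e(h)=P_e(h_u,h_v)$,
and define
$$L(T)=-\log\sum_h\prod_eP_e(h).$$
The sum is the probability that noise spreading from $x_0$ produces the
terminals' bitmaps, so $L(T)\ge0$.

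A {\em codebook\/} is a network, rooted at 0, whose childless nodes are the
glyphs $1,\dots,n$. Its non-terminals are the {\em patterns}. It is {\em
flat\/} if every pattern is a child of the root. Choosing bitmaps for the
patterns selects one term of the sum, so $L(T)$ is at most the cost plus the
distortion of any such choice. The glyphs with parent $p$ form the {\em
class\/} of $p$. If it has $n_p$ members, the index cost is
$$I(T)=\sum_{p:\,n_p>0}n_p\log(n/n_p).$$
Each edge has its own $\theta$. The codebook is charged nothing for these
parameters or for the tree on its patterns.

\paragraph{Reduced codebooks.}
Let $P=P_{1/m}$. An edge has {\em level\/} $\ell$ if its matrix is $P^\ell$.
Note that $P^\ell=P_{\theta_\ell}$ with $\theta_\ell=1-(1-1/m)^\ell$. Three
{\em simplifications\/} leave $L$ unchanged: deleting a non-terminal leaf;
merging the edges at a non-terminal of degree two, which multiplies their
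matrices; and splitting a node by an edge of level~0. None of them increases
$\sum_e\ell_e$ or $\sum_e\sqrt{\ell_e}$.

Call a codebook {\em reduced\/} if every pattern has at least two children and
every edge has an integer level in $[0,m^2]$. It then has fewer than $2n$
edges.

Any codebook can be reduced while adding at most $4n$ to $L$, not increasing
$I$, and preserving flatness. First merge the edges at patterns with one
child, which can only merge classes. Then replace each $\theta$ by the least
$\theta_\ell\ge\theta$ with $\ell\le m^2$, or by $\theta_{m^2}\ge1-1/m$ if
there is none. In both cases $\theta_\ell\ge(1-1/m)\theta$ and
$1-\theta_\ell\ge(1-1/m)(1-\theta)$. So each matrix entry keeps at least a
fraction $(1-1/m)^m\ge1/4$ of its value.

\subsection{Previous work.}

Minimizing $L$ is the maximum likelihood problem for evolutionary trees, which
has no approximation scheme unless P${}={}$NP~\cite{CT,Roch}. Minimizing cost
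plus distortion is the ancestral maximum likelihood problem. Alon, Chor, Pardi
and Rapoport~\cite{ACPR} approximate it within $16/9$ through Steiner trees.
Hauptmann and Lamp~\cite{HL} obtain about $1.55$ and prove APX-hardness.
Better Steiner tree algorithms, such as~\cite{BGRS}, can lower the constant
but cannot bring it to~1. We know of no earlier efficient compressor with
ratio $1+\epsilon$ against either optimum.

Borchers and Du~\cite{BD} show that duplicating a small fraction of a Steiner
tree lets one cut it, at terminals, into pieces with few terminals each. This
alone does not give a coder, since the pieces suggest a coding order and good
pieces are hard to find. We duplicate paths as they do, but make the
construction work for an order fixed in advance. For this we use the following
result of Asinowski et al.~\cite[Theorem 3.1]{Asin}.

\medskip
\noindent{\bf Coloring theorem\/}: {\em Suppose distinct points are inserted
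one at a time on a line. They can be colored with $k$ colors so that, at every
time, any $3k-2$ consecutive points among those present include all $k$
colors.}
\medskip

Our weight update adapts Bousquet and Warmuth's mixing of past
posteriors~\cite{BW}. Paying for an index by the time since its last use is
Elias's interval coding~\cite{El87}. Conditioning each item on a few earlier
ones is familiar in statistics from Vecchia~\cite{Vec}.

\subsection{A New Mixing Algorithm}

Fix an integer $k\ge2$, and put $s=(3k)^k$ and $S=10k^2s^3$. In bounds on code
length, constants hidden by $O(\cdot)$ depend only on $k$. Let $-\log\phi(j)$
be the length of the Elias delta codeword for $j\ge1$~\cite{El75}. Then
$$\sum_j\phi(j)\le1,\qquad-\log\phi(j)\le(1+1/k)\log j+O(1).$$

A {\em shape\/} $F$ is a tree on at most $S$ nodes, with integer levels in
$[0,6nm^2]$, together with a list of at least two distinct nodes called {\em
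slots}. Let $Z_F(y_1,\dots,y_i)$ be the sum of $\prod_eP_e$ over all ways of
giving bitmaps to the nodes so that the first $i$ slots hold $y_1,\dots,y_i$.
Note that $Z_F(y_1)=1$. Let $\rho(F)$ be $\prod_e\phi(\ell_e+1)$ times a
positive rational constant, depending only on $k$, chosen so that
$\sum_F\rho(F)\le1/S$.

A {\em state\/} at time $t$ is a tuple $\sigma=(F;t_1,\dots,t_i)$, where
$i\ge2$, the shape $F$ has at least $i$ slots, and $0\le t_1<\dots<t_i=t$. It
predicts $x_t$ by the distribution
$$f_\sigma(y)=\frac{Z_F(x_{t_1},\dots,x_{t_{i-1}},y)}
                   {Z_F(x_{t_1},\dots,x_{t_{i-1}})},$$
taken to be zero if the denominator vanishes. Let $\sigma^-$ be $\sigma$ with
$t_i$ removed. When $i=2$, the value $b(\sigma^-)$ below is zero.

\begin{tabbing}
FRAGMENT-MIX($x_1,\dots,x_n$)\\
1. {\em for\/} \= $t\leftarrow1$ {\em to\/} $n$\\
2. \> {\em for each\/} state $\sigma=(F;t_1,\dots,t_i)$ at time $t$\\
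   \> \quad $a(\sigma)\leftarrow
      \frac12\rho(F)\prod_{r=2}^i\phi(t_r-t_{r-1})
      +\frac12\phi(t_i-t_{i-1})\,b(\sigma^-)$\\
3. \> $p_t\leftarrow\sum_\sigma a(\sigma)f_\sigma$\\
4. \> send $x_t$ using the Shannon--Fano--Elias code for $p_t$\\
5. \> $c_t\leftarrow\lfloor-\log p_t(x_t)\rfloor$\\
6. \> {\em for each\/} state $\sigma$ at time $t$:
      $b(\sigma)\leftarrow2^{c_t}a(\sigma)f_\sigma(x_t)$
\end{tabbing}

At each time the values $b(\sigma)$ sum to at most 1, by step 5. Hence each of
the two terms in step 2 sums to at most $1/2$. So $p_t$ has total mass at most
1, and step 4 sends at most $c_t+2$ bits. The decoder can repeat the
computation, since $p_t$ depends only on earlier glyphs.

There are $(nm)^{O(S)}$ states. Each $f_\sigma$ is a product over pixels whose
factors are computed by enumeration, so the cumulative probabilities needed to
encode and decode are available exactly. The shape with one edge of level 1
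shows that $c_t$ is polynomially bounded. Unrolling step 2 expresses
$b(\sigma)$ as a sum of at most $S$ products of $O(S)$ rationals of polynomial
length. Thus FRAGMENT-MIX runs in polynomial time with exact arithmetic.

\subsection{Analysis.}

Fix a reduced codebook $T$ with $L=L(T)$ finite, and let $I=I(T)$. Draw $T$ in
the plane, so that the glyphs have a left-to-right order. Put
$$W=\sum_{e\in T}\sqrt{\ell_e},\qquad\Gamma=n\log(2+W/n)\ge n.$$
The term $\Gamma$ will pay for describing levels. Until the proof of
Corollary~\ref{cor:online}, we use only that $P$ is symmetric and stochastic.

A {\em fragment\/} is a shape whose $j$ slots are filled with times
$t_1<\dots<t_j$, together with a number $1\le g<j$. The first $g$ times are
its {\em references}, and it {\em covers\/} the others. Its {\em gaps\/} are
the $j-1$ differences $t_r-t_{r-1}$. Its {\em loss\/} is
$$-\log\frac{Z_F(x_{t_1},\dots,x_{t_j})}{Z_F(x_{t_1},\dots,x_{t_g})}.$$
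The first claim says that the algorithm competes with every fragment at once.
It will then suffice to show that good fragments exist.

\begin{claim}\label{cl:mix}
For every fragment of finite loss, the sum of $c_t$ over the covered glyphs is
at most
$$\mbox{\rm loss}+(1+1/k)\sum_{r=2}^j\log(t_r-t_{r-1})
  +4\sum_{e\in F}\log(1+\sqrt{\ell_e})+O(1).$$
\end{claim}

\begin{pf}
Let $\sigma_i=(F;t_1,\dots,t_i)$. Keep only the first term of step 2 for
$\sigma_{g+1}$, and only the second for the later states. This gives
$$1\ge b(\sigma_j)\ge\rho(F)\prod_{r=2}^j\phi(t_r-t_{r-1})
  \prod_{i=g+1}^j2^{c_{t_i}-1}f_{\sigma_i}(x_{t_i}).$$
The product of the $f_{\sigma_i}(x_{t_i})$ telescopes to $2^{-\rm loss}$. Take
logarithms and use $1+\ell\le(1+\sqrt\ell)^2$.
\end{pf}

Call a family of at most $n$ fragments {\em light\/} if the values
$\sqrt{\ell_e}$, over all edges of all its shapes, sum to at most $3W$. By
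concavity, the last two terms of Claim~\ref{cl:mix} sum to $O(\Gamma)$ over a
light family.

Next we divide the likelihood among the edges. For a network $N$ with $L(N)$
finite, let $\mu(h)=2^{L(N)}\prod_eP_e(h)$ be the posterior distribution on
assignments. Define the {\em weight\/} of $e$ as
$w_e={\rm E}_\mu[-\log P_e(h)]\ge0$.

\begin{claim}\label{cl:weights}
Suppose that, with $N$ rooted at 0, every non-terminal has at least two
children. Then $\sum_ew_e\le2L(N)$. Also, for any integers $\kappa_e\ge0$,
$$-\log\sum_{h:\,\mu(h)>0}\;\prod_eP_e(h)^{\kappa_e}
  \le L(N)+\sum_e(\kappa_e-1)w_e.$$
\end{claim}

\begin{pf}
Let $\Pi(h)=\prod_eP_e(h)$. For $i=1,2$, let $\nu_i(h)$ be the product over
the edges from each non-terminal to its $i$th child. Summing out the
non-terminals from the top down gives $\sum_h\nu_i(h)=1$, because the matrices
are doubly stochastic. Since $\Pi\le\nu_1\nu_2$, Cauchy--Schwarz gives
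$\sum_h\sqrt{\Pi(h)}\le1$. By Jensen's inequality,
$$\sum_ew_e=2\,{\rm E}_\mu\log\Pi^{-1/2}
  \le2\log\Bigl(2^{L(N)}\sum_h\sqrt{\Pi(h)}\Bigr)\le2L(N).$$
The sum in the second assertion equals
$2^{-L(N)}{\rm E}_\mu\prod_eP_e(h)^{\kappa_e-1}$. Apply Jensen's inequality
again.
\end{pf}

The next claim is the combinatorial core of the proof. Consider a tree whose
leaves are $0,1,\dots,n'$ and whose other nodes have degree three. Let $N_t$
be the subtree spanning $0,\dots,t$, and let $R_t$ be the path from $t$ to
$N_{t-1}$. These paths partition the edges. For $t\ge2$, the path $R_t$ ends
at an interior node $v_t$ of an earlier path. We call $v_t$ the {\em joint\/}
of $t$. The nodes of degree three in $N_t$ are exactly $v_2,\dots,v_t$.

\begin{claim}\label{cl:anchors}
For any non-negative edge weights $w$, there is a set
$A\subseteq\{2,\dots,n'\}$ with $\sum_{u\in A}w(R_u)\le(2/k)\sum_ew_e$ and the
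following property. For every $t$, each component of
$N_t-\{v_u:u\in A,\ u\le t\}$ contains at most $s-2$ of $v_2,\dots,v_t$.
\end{claim}

\begin{pf}
Give $R_1$ depth 0. Give each later $R_u$ depth one more than the earlier path
containing $v_u$. Group the $u\ge2$ by depth modulo $k$, and put into $A$ the
group whose paths have least total weight.

The joints interior to any one path are points on a line, with $v_u$ inserted
at time $u$. Color them by the coloring theorem. Doing this on every path
gives each $u\ge2$ a color. Add to $A$ the color class whose paths $R_u$ have
least total weight. The weight bound follows.

Now root the tree at 0 and consider a component at time $t$. Assign each node
to the path containing the edge above it, and assign 0 to $R_1$. A walk down
from the top of the component changes paths only by entering some $R_u$
through $v_u$, with $u\le t$ and $u\notin A$. Each change increases the depth
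by one, so the first part of $A$ allows at most $k-1$ changes. The component
meets each path in an interval. By the second part of $A$, this interval has
at most $3k-3$ of the joints $v_2,\dots,v_t$ assigned to that path. So the
number of these joints in the component is at most
$\sum_{i=1}^k(3k-3)^i\le s-2$.
\end{pf}

We return to the codebook $T$. For a set $D$ of glyphs, let $w(D)$ be the
total weight in $T$ of the edges above them. Given a time $\tau\ge0$, call a
terminal {\em early\/} if it is at most $\tau$, and {\em late\/} otherwise.
Cutting a network at its early terminals divides its edges into subtrees,
which we call its {\em pieces\/} at time $\tau$.

\begin{claim}\label{cl:cut}
Partition the glyphs into $D$ and a non-empty set $V$. There is a network $T'$
with terminals $V\cup\{0\}$ such that:
\begin{enumerate}
\item[(a)] $L(T')\le L-w(D)+8L/k$.
\item[(b)] Its levels satisfy $\sum_e\ell_e\le6nm^2$ and
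  $\sum_e\sqrt{\ell_e}\le3W$.
\item[(c)] At every time $\tau$, each piece has between 1 and $s$ early
  terminals. Its late terminals form at most $s$ intervals in the
  left-to-right order of $V$ in $T$.
\end{enumerate}
\end{claim}

\begin{pf}
Claim~\ref{cl:weights}, with $\kappa_e=0$ above $D$ and $\kappa_e=1$
elsewhere, gives
\begin{equation}\label{eq:delete}
L(T-D)\le L-w(D).
\end{equation}
Simplify $T-D$ to a network $N$ whose leaves are the terminals and whose other
nodes have degree three, keeping the left-to-right order. Apply
Claim~\ref{cl:anchors} to $N$, with its own weights $w^N$ and with the
terminals in increasing order.

For each $u\in A$ in increasing order, replace $v_u$ by three nodes, one for
each of its edges. Join the two that are not on $R_u$ to the terminal $u$, by
new edges whose level is the sum of the levels on $R_u$. Earlier steps have
not touched the branch at $v_u$ that contains $u$, since all its other
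terminals and joints come after $u$. So each step leaves a tree. Call the
final tree $T'$. The paths $R_u$ are edge-disjoint, which gives (b).

In the sum defining $L(T')$, keep only the assignments that agree on the three
copies of each joint. These correspond to the assignments $h$ of $N$. Each new
edge at $u$ contributes at least $\prod_{e\in R_u}P_e(h)$, which is one term
in the expansion of its matrix entry. Claim~\ref{cl:weights}, with
$\kappa_e=3$ on these paths, gives
$$L(T')\le L(N)+2\sum_{u\in A}w^N(R_u)\le(1+8/k)L(N).$$
With (\ref{eq:delete}), this proves (a).

For (c), cut $N$ at the joints $v_u$ with $u\in A$ and $u\le\tau$, so that
each becomes a leaf of three parts. Each part $K$ gives one piece of $T'$, as
follows. Carry out the replacements at joints interior to $K$; these belong to
late terminals $u$, whose paths $R_u$ lie in $K$. Then attach the terminal $u$
to each cut leaf $v_u$ whose edge is not on $R_u$. The resulting subtrees
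partition the edges of $T'$, meet only at early terminals, and have early
terminals only as leaves. So they are the pieces.

Call a leaf of $K$ {\em closed\/} if it is a cut joint or an early terminal.
The piece has no more early terminals than $K$ has closed leaves, and it has
at least one because $T'$ is connected and contains 0. Let $N_\tau$ be the
subtree spanning the early terminals. The closed leaves are leaves of the tree
$K\cap N_\tau$. The interior nodes of this tree lie in one component of the
kind considered in Claim~\ref{cl:anchors}, so at most $s-2$ of them have
degree three. Hence there are at most $s$ closed leaves.

Each closed leaf accounts for an arc in the cyclic order of the leaves of $N$:
either itself, or the leaves beyond it. One of these arcs contains 0. The
leaves outside the arcs are exactly the late terminals of the piece, so they
form at most $s$ intervals.
\end{pf}

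The pieces supply fragments. Let $Z(t)$ be the sum defining $L(T')$, but with
only the terminals up to $t$ held fixed. For $t\in V$ put
$\lambda_t=\log(Z(t-1)/Z(t))$. Since $Z(0)=1$,
\begin{equation}\label{eq:chain}
\sum_{t\in V}\lambda_t=L(T').
\end{equation}
For $t\ge\tau$, the sum $Z(t)$ factors over the pieces at time $\tau$. So for
a late terminal $t$, the value $\lambda_t$ can be computed within its piece.

Take a piece and let $G$ consist of its first few late terminals in time. Make
slots of $G$ and the early terminals, treat every other node as a
non-terminal, and simplify. With $j$ slots, at most $2j-2$ nodes remain. If
$2j-2\le S$, we have a fragment that covers $G$ with loss
$\sum_{t\in G}\lambda_t$.

In particular, take $\tau=t-1$ and $G=\{t\}$. The fragment has at most $s$
gaps and $2s$ edges. Each edge has
$\log(1+\sqrt{\ell_e})\le\log(1+3W)\le\log n+O(\Gamma/n)$. By
Claim~\ref{cl:mix},
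\begin{equation}\label{eq:single}
c_t\le\lambda_t+10s\log n+O(\Gamma/n)\qquad\mbox{for every }t\in V.
\end{equation}
Summing with $D=\emptyset$ gives
\begin{equation}\label{eq:online}
\sum_tc_t\le(1+8/k)L+10sn\log n+O(\Gamma).
\end{equation}

A glyph in a large class has an index much shorter than $\log n$ bits, so it
needs a cheaper fragment. Split each class, in order of time, into groups
$G_1,G_2,\dots$ of $k$ glyphs. The last group may be smaller. The {\em tail\/}
of the class is everything outside $G_1$.

\begin{claim}\label{cl:stars}
Let $D$ be the union of the tails of some classes, and let $I_D$ be the
contribution of those classes to $I$. Then
$$\sum_{t\in D}c_t\le w(D)+2L/k+(1+1/k)I_D+O(\Gamma).$$
If $T$ is flat, then $\sum_{t=1}^nc_t\le(1+2/k)(L+I)+O(\Gamma)$.
\end{claim}

\begin{pf}
Consider the class of $p$. For $i\ge2$, let $u$ be the glyph of $G_{i-1}$
whose edge has least weight. Cover $G_i$ by a star with leaves $G_i\cup\{u\}$,
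levels as in $T$, and the single reference $u$. For any assignment $h$ of $T$,
the term with $h_p$ at the center bounds the loss by $-\sum_e\log P_e(h)$,
summed over these edges. Averaging over $\mu$, the loss is at most
$w(G_i)+w(G_{i-1})/k$. By Claim~\ref{cl:weights}, the losses total at most
$w(D)+2L/k$.

The stars of one class have at most $n_p$ gaps in all. Stars $i$ and $i+2$
span disjoint periods of time, so the gaps sum to at most $2n$. By concavity
their logarithms sum to at most $n_p\log(3n/n_p)$. No edge of $T$ is used more
than twice, so the family is light. Claim~\ref{cl:mix} gives the first bound.

If $T$ is flat, take all classes. Also cover each $G_1$ by a star with
reference 0. The edge to 0 gets the level of the edge above $p$, or level 0 if
$p$ is the root. The losses of these new stars sum to $L(T-D)$, and the
preceding paragraph remains true with them included. Now apply
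(\ref{eq:delete}).
\end{pf}

\begin{corollary}\label{cor:online}
Fix $\epsilon>0$. For suitable $k=O(1/\epsilon)$, FRAGMENT-MIX is an online,
deterministic, polynomial-time lossless coder with the following guarantee in
the pixel noise model. For every document and every codebook $T$, its output
has at most
$$(1+\epsilon)L(T)+O_\epsilon(n\log n)$$
bits. For every flat $T$, it has at most
$(1+\epsilon)(L(T)+I(T))+O_\epsilon(n)$ bits.
\end{corollary}

\begin{pf}
We may assume that $T$ is reduced. Every entry of $P^\ell$ is at most
$(1-\theta_\ell/2)^m$, and
$\theta_\ell\ge1-e^{-\ell/m}\ge\min(\ell,m)/2m$. Hence
$w_e\ge\min(\ell_e,m)/4\ge\sqrt{\ell_e}/4$, and Claim~\ref{cl:weights} gives
$W\le8L$. A logarithm grows more slowly than any linear function, so for any
constant $C$ depending only on $k$,
\begin{equation}\label{eq:absorb}
C\,\Gamma\le Cn\log(2+8L/n)\le L/k+O(n).
\end{equation}
The output has at most $2n+\sum_tc_t$ bits. Apply (\ref{eq:online}) and
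Claim~\ref{cl:stars}.
\end{pf}

\subsection{FRAGMENT-MIX with reordering}

Bound (\ref{eq:single}) pays for $s$ references per glyph, while the codebook
pays for one index. To close this gap, we send a small sample of the glyphs
first. The sample cuts $T'$ into pieces, most of which are small enough to be
single fragments. Each glyph in such a piece then pays for about one gap.

Let $\delta=1/(ks)$, and let $\pi$ be the least prime above
$\max(n,1/\delta)$.
\begin{tabbing}
FRAGMENT-MIX WITH REORDERING($x_1,\dots,x_n$)\\
1. {\em for\/} \= {\em each\/} $(\alpha,\beta)\in\{0,\dots,\pi-1\}^2$\\
2. \> $U\leftarrow\{t\in\{1,\dots,n\}:(\alpha t+\beta)\bmod\pi<\delta\pi\}$\\
3. \> run FRAGMENT-MIX on the glyphs of $U$ followed by the others\\
4. send the pair that gave the shortest output, and then that output
\end{tabbing}
The pair takes $O(\log n)$ bits and tells the decoder the order.

\begin{corollary}[Main result]\label{cor:main}
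Fix $\epsilon>0$. For suitable $k=O(1/\epsilon)$, this is a deterministic,
polynomial-time lossless coder with the following guarantee in the pixel noise
model. For every document and every codebook $T$, its output has at most
$$(1+\epsilon)\bigl(L(T)+I(T)\bigr)+O_\epsilon(n)$$
bits.
\end{corollary}

\begin{pf}
Assume that $T$ is reduced. Call a class {\em large\/} if it has more than
$n^{1/k}$ glyphs, and let $Y$ be the set of glyphs in the other classes.

We first choose the sample. Divide $Y$, from left to right, into blocks of
$M=\delta^{-2}$ glyphs; the last block may be short. Let $Y_0$ be the union of
the full blocks that miss $U$. For a random pair $(\alpha,\beta)$, the events
$t\in U$ are pairwise independent and have a common probability in
$[\delta,2\delta]$. By Chebyshev's inequality, a full block misses $U$ with
probability at most $1/(\delta M)=\delta$. So some pair satisfies
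$$|U\cap Y|+2|Y_0|\le4\delta|Y|.$$
Fix this pair and renumber the glyphs in the order they are sent. This changes
neither $L$, $I$ nor the left-to-right order.

Let $D$ be the union of the tails of the large classes, and let $V$ be the set
of remaining glyphs. There are at most $n^{1-1/k}$ large classes, so
\begin{equation}\label{eq:index}
|V-Y|\le kn^{1-1/k},\qquad I\ge I_D+(1-1/k)|Y|\log n.
\end{equation}
In particular $|V-Y|\log n=O(n)$.

Take $T'$ from Claim~\ref{cl:cut} and consider its pieces at time $\tau=|U|$.
Call a piece {\em big\/} if it has more than $4Ms$ late terminals. An interval
of late terminals misses $U$, so every block it meets, except perhaps the
first and the last, lies in $Y_0$. By Claim~\ref{cl:cut}(c), a piece therefore
has at most $2Ms$ late terminals in $Y-Y_0$. So at least half the late
terminals of a big piece lie in $Y_0$ or in $V-Y$.

Let $X$ consist of $U\cap V$ and the late terminals of the big pieces. Then
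$$|X|\le|U\cap Y|+2|Y_0|+3|V-Y|\le4\delta|Y|+3|V-Y|.$$
Summing (\ref{eq:single}) over $X$ gives
$$\sum_{t\in X}c_t\le\sum_{t\in X}\lambda_t+(40/k)|Y|\log n+O(\Gamma).$$

Every other piece with late terminals gives one fragment that covers them all,
because $2(s+4Ms)\le S$. The pieces are edge-disjoint, so this family is
light. A piece with $g$ early terminals has $g-1$ gaps, plus one for each late
terminal. The incidence graph of pieces and early terminals is a tree, so the
numbers $g-1$ sum to $|U\cap V|$ over all pieces. Thus the family has at most
$|V|$ gaps, and Claim~\ref{cl:mix} gives
$$\sum_{t\in V-X}c_t\le\sum_{t\in V-X}\lambda_t+(1+1/k)|Y|\log n+O(\Gamma).$$

Add these two bounds and the bound of Claim~\ref{cl:stars} for $D$. By
(\ref{eq:chain}) and Claim~\ref{cl:cut}(a), the terms $w(D)$ cancel. Using
(\ref{eq:index}), we get
$$\sum_{t=1}^nc_t\le(1+10/k)L+\frac{k+41}{k-1}\,I+O(\Gamma).$$
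The result follows from (\ref{eq:absorb}).
\end{pf}

\subsection{FRAGMENT-MIX with insertions and deletions}

The method does not need the items to be aligned. Replace bitmaps by finite
strings over $q$ letters. Let $x_0$ be empty, and let the inputs have length
at most $m$; patterns may have any length. Consider the following process in
continuous time. Each letter is deleted at rate 1 and redrawn at rate 1. Each
of the $q$ letters is inserted at rate 1 at each position, including both
ends. Let $P$ be the transition matrix for time $-\ln(1-1/m)$, and define
levels and reduced codebooks using this $P$.

\begin{corollary}\label{cor:indel}
In this model, for fixed $\epsilon>0$ and suitable $k$, FRAGMENT-MIX runs
online in polynomial time. For every reduced codebook $T$, it uses at most
$(1+\epsilon)L(T)+O_\epsilon(n\log(nm))$ bits.
\end{corollary}

\begin{pf}
The rates are symmetric, and the process does not explode because its total
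rate is linear in the length. So $P$ is symmetric and stochastic. The proof of
(\ref{eq:online}) is unchanged for a countable set of strings. Since
$W\le2nm$, we have $\Gamma=O(n\log m)$, and the bound follows.

The process is that of Thorne, Kishino and Felsenstein~\cite{TKF}, with birth
rate $q$ and death rate 1. Their transition formulas, which solve a linear
birth--death equation, hold for any unequal rates. They express $P^\ell$ as a
weighted transducer of constant size, with weights rational in $(1-1/m)^\ell$.

To compute $f_\sigma$, root the shape at the slot being predicted and work up
from the leaves, as in~\cite{BC}. At each node, represent the likelihood of
the fixed slots below it by a weighted automaton. This takes $O(S)$ pointwise
products and compositions with transducers, and each is a polynomial-time
operation~\cite{Moh}. All the sums involved are probabilities and so converge.
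Hence, after useless states are removed, empty transitions can be eliminated
and prefix probabilities found by exact linear algebra. Prefix probabilities
suffice to encode and decode. As before, $c_t$ is polynomially bounded,
because $P(x_0,x_t)$ is a positive rational of polynomial length.
\end{pf}

\section{HARDNESS RESULTS}

We return to binary pixels. The first observation is that the guarantee of
Corollary~\ref{cor:main} is out of reach for any method that produces a
codebook.

\begin{claim}
There is a $\gamma>0$ such that, unless P${}={}$NP, no polynomial-time
algorithm always finds a codebook with
$L+I\le(1+\gamma)\min_T(L(T)+I(T))+O(n)$.
\end{claim}

\begin{pf}
Roch~\cite[Theorem 1]{Roch} considers trees with given binary strings at the
leaves and a flip probability in $[0,1/2]$ on each edge. He shows that for
some $c>0$, no polynomial-time algorithm minimizes
$-\ln\sum_h\prod_eP_e(h)$ within a factor $1+c$ unless P${}={}$NP. Add the
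first string to all the strings modulo two, and make it the root. Up to
simplifications, the problem is then to minimize $L$. The minimum is at least
1 unless all the strings are equal.

Repeat every pixel $Cn^2$ times, for a large constant $C$. This multiplies
each $L(T)$ by $Cn^2$ and leaves $I(T)\le n\log n$. An algorithm as in the
claim, with $\gamma=c/2$, would therefore contradict Roch's theorem.
\end{pf}

The second observation concerns context. For a flat codebook with $K$ classes,
let $n_{pp'}$ count the times that index $p'$ follows index $p$. Define the
first-order index cost
$$I_1(T)=\sum_{p,p'}n_{pp'}\log\frac{\sum_{p''}n_{pp''}}{n_{pp'}}
  +K^2\log(n+1),$$
where the last term pays for the table of counts.

We use the following form of the conjecture that Goldreich's generator has
polynomial stretch~\cite{Gol,App}. For some $r$ there is a predicate on $r$
bits with this property. Choose a random $N$-bit seed and $N^3$ random
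$r$-tuples of distinct positions. Given the tuples, every randomized
polynomial-time test has advantage $o(1/\log N)$ in distinguishing the values
of the predicate on them from random bits. The construction below follows
lower bounds for predicting hidden Markov models~\cite{SKLV,HJW}.

\begin{claim}\label{cl:context}
Under this conjecture there is a $\gamma>0$ such that no polynomial-time
lossless compressor always uses at most $(1+\gamma)(L(T)+I_1(T))+O(n)$ bits
for every flat $T$.
\end{claim}

\begin{pf}
Let $m=\log N=4rJ$, and take $J$ independent seeds. For each tuple write $r+1$
glyphs: its $r$ positions in binary, and then the $J$ values of the predicate,
padded with zeros. By a hybrid argument, efficient tests have advantage $o(1)$
in distinguishing this document from one in which those values are random. By
counting, any lossless code gives the latter document at least
$(r+\frac1{4r}-o(1))N^3m$ bits with high probability.

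For the former document, give a position glyph a pattern determined by its
place in the tuple, its bitmap, and the seed bits at the positions of the
tuple so far. Give the last glyph of each tuple a pattern determined by its
bitmap. There are $K\le rN2^{rJ}+2^J=O(N^{5/4})$ patterns. Each equals its
glyphs, so $L\le Km$. Each pattern has at most $N$ successors, and a pattern
at place $r$ has only one. Hence $L+I_1\le(r+o(1))N^3m$. With
$\gamma=1/(5r^2)$, the compressed length distinguishes the two documents.
\end{pf}

\section{DISCUSSION}

Under symmetric pixel noise, choosing a codebook and compressing as well as
the best codebook are problems of different difficulty. The first has no
approximation scheme unless P${}={}$NP. The second has one, up to a constant
number of bits per glyph, even with indices counted.

FRAGMENT-MIX is not practical as stated, and we have run no experiments. The
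exponent in its running time is $(1/\epsilon)^{O(1/\epsilon)}$, and the
additive constants are large. For flat codebooks, stars on $k+2$ nodes suffice
and the exponent falls to $O(1/\epsilon)$. A way to find good references
without enumerating them would be valuable. It is also open whether the bound
of Corollary~\ref{cor:main} can be met online.

Our proofs use symmetry because a duplicated path is traversed in both
directions. They do not cover the spatial sampling measure used in the
experiments of~\cite{ZDY}, and they say nothing about lossy compression.

Finally, Claim~\ref{cl:context} uses distinct patterns with equal bitmaps to
carry hidden information from one glyph to the next. It leaves room for more
restricted models of spelling, such as a dictionary of words. We do not know
whether those can be matched within $1+\epsilon$.

\end{document}
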